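# Decoupled Thresholding for Mix Sparse Recovery: A Sharp Trade-off between Gaussian Measurements and Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mix sparse vector has at most $s$ nonzero entries, lying in at most $S$ of $N$ groups. For groups of equal size $d$, it can be recovered from a number of Gaussian measurements of order $K=s\ln(eSd/s)+S\ln(eN/S)$. Mix hard thresholding pursuit (MixHTP) treats the two constraints separately, and its published guarantee needs many more measurements. We determine how far this can be improved by any decoupled algorithm, meaning one that discovers groups through queries that rank either single coordinates or whole group subspaces. Suppose that the number $m$ of Gaussian measurements satisfies $m/K\to\infty$ and
$$\max\Big\{\frac{m}{2s},\frac{m^2}{4S^2d}\Big\}=(\gamma+o(1))\ln\frac NS,\qquad 0\le\gamma<1.$$
Then $S(N/S)^{1-\gamma-o(1)}$ queries are needed in the worst case to obtain any nonvanishing correlation with the signal. For each fixed signal and noise-free data, a linearly convergent algorithm comes arbitrarily close to this exponent. Both results extend to queries that rank several coordinates of a group jointly.

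**Keywords:** Hard thresholding pursuit · Mix sparse structure · Query complexity · Lower bound · Gaussian matrix

## 1 Introduction

Structured sparsity is valuable in compressive sensing because it reduces the number of measurements. Let $b=A\bar x$, where $A\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1)$ entries, and let $[n]$ be partitioned into groups $\mathcal G_1,\dots,\mathcal G_N$ of equal size $d$. We consider signals in the mix sparse set
$$\mathcal M:=\{x\in\mathbb R^n:\|x\|_0\le s,\ \|x\|_{2,0}\le S\},$$
where $\|x\|_0$ counts nonzero entries, $\|x\|_{2,0}$ counts nonzero groups, $1\le S<N$ and $S\le s\le Sd$. Put
$$R:=N/S,\qquad K:=s\ln(eSd/s)+S\ln(eR).$$

By model-based compressive sensing [1, 2], gradient descent with exact projection onto $\mathcal M$ succeeds when $m$ is a large multiple of $K$. The projection can be computed by dynamic programming [18]. Cai, Zhang and Zhou [3] proved that order $K$ is necessary for stable recovery and that the sparse group Lasso nearly attains it.

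Hu, Hu, Yang and Zhang [10] extended hard thresholding pursuit [7] to $\mathcal M$ without using this projection. Their algorithm, MixHTP, composes the operator $\mathcal H(\cdot;s)$, which keeps the $s$ largest entries, with the operator $\mathcal H_G(\cdot;S)$, which keeps the $S$ largest groups. Their Gaussian guarantee [10, Corollary 4.3] requires $m$ of order $(Sd/s)^2s\ln(en/s)$. One might hope to bring this down to $K$ through a finer analysis, other stepsizes, momentum, repeated alternation of the two operators, or a splitting scheme.

This paper gives one lower bound for all of these modifications. We consider algorithms that have unlimited computing power but discover groups only through queries. An entry query ranks the coordinates by an arbitrary score, and a group query ranks the group subspaces by an arbitrary score. The winning group is then revealed completely. More generally, an algorithm of *order* $\ell$ may rank $\ell$-element subsets of groups. An iteration of MixHTP costs at most $s$ queries of order one.

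Suppose that $m/K\to\infty$ and
$$\gamma_N:=\frac1{\ln R}\max\Big\{\frac{\ell m}{2s},\ \frac{m^2}{4S^2d}\Big\}\longrightarrow\gamma. \tag{1}$$
For $\gamma<1$, Theorems 4.1 and 4.2 show that the number of queries needed to recover each fixed signal in $\mathcal M$, with high probability and vanishing relative error, is
$$S\,R^{\,1-\gamma+o(1)}.$$
The upper bound uses only one type of query. Interleaving the two types therefore gives no better exponent than using the better type alone. The critical number of measurements is
$$m_\ell:=\min\Big\{\frac{2s\ln R}{\ell},\ 2S\sqrt{d\ln R}\Big\}. \tag{2}$$
Whenever $K=o(m_\ell)$, this is the sharp threshold for algorithms that use $SR^{o(1)}$ queries. For $\ell=1$ it can have order $K^2/\ln K$.

The closest earlier result in spirit is due to Oymak et al. [13]. They showed, for several simultaneously structured models, that combining convex penalties gains nothing in order over the best single penalty. That barrier does not hold for mix sparsity [3]. Our result shows that a barrier does hold for combinations of the two nonconvex projections. Thresholds of order $s\ln n$ for ordinary sparsity are known for particular methods, such as correlation thresholding [6] and the Lasso [17]. Celentano, Montanari and Wu [4] gave lower bounds for general entrywise first-order methods, with $m$ proportional to $n$ and a fixed number of iterations. Our bound treats two interacting structures and allows a number of iterations polynomial in $R$.

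Two ingredients of the lower bound have precedents. Hiding the coordinate system is a classical device [12], which Garber [9] recently applied to sparse projection oracles in convex optimization. Change of measure was used for adaptive matrix–vector queries in [16]. The main work here is to construct a reference measure under which each discovered group is charged only for the information that caused its discovery.

We write $\sharp(\cdot)$ for cardinality, and $x_\Gamma$ and $A_\Gamma$ for the entries and columns indexed by $\Gamma$. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The standard Gaussian measure, in any dimension, is $\nu$. All limits are taken as $N\to\infty$, and "with high probability" means with probability tending to one.

Section 2 collects Gaussian estimates. Section 3 defines decoupled algorithms and gives the algorithm used for the upper bound. Both bounds are proved in Section 4. Section 5 contains an example, and Section 6 concludes.

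## 2 Gaussian Estimates

### 2.1 The parameter regime

The parameters $m,d,s,S$ and $\ell\in[d]$ may depend on $N$. We use the following assumptions.

**(H1)** $m/K\to\infty$.

**(H2)** The limit $\gamma$ in (1) exists and is finite.

**Lemma 2.1.** *Under (H1) and (H2), we have $R\to\infty$, $d\to\infty$, and*
$$s=o(m),\quad S\ln R=o(m),\quad m=o(Sd),\quad \ell S=o(s),\quad d\binom d\ell=R^{o(1)}.$$

*Proof.* The first two relations follow from (H1). By (H2), there is a constant $C$ with $\ell m\le Cs\ln R$ and $m^2\le CS^2d\ln R$. The first inequality and $s=o(m)$ give $R\to\infty$. Both $\ell S/s$ and $m/(Sd)$ are at most $CS\ln R/m=o(1)$. In particular, $d\ge s/S\to\infty$.

Put $\theta:=Sd/s$. Then $\ell\ln(e\theta)\le C(K/m)\ln R=o(\ln R)$. For large $N$ we have $s^2\le m^2\le CS^2d\ln R$, which gives $d\le C\theta^2\ln R$. Hence
$$\ell\ln\frac{ed}\ell\le2\ell\ln(e\theta)+\ell\ln\frac{C\ln R}{\ell}=o(\ln R).$$
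The left side bounds both $\ln d$ and $\ln\binom d\ell$. □

### 2.2 Gaussian matrices

The next lemma is the standard restricted isometry property for a union of subspaces; see [1].

**Lemma 2.2.** *Under (H1) and (H2), there is $\delta=o(1)$ such that, with high probability, $\|A_\Gamma^\top A_\Gamma/m-I\|_2\le\delta$ for every $\Gamma$ that has at most $3s$ elements and meets at most $3S$ groups.*

*Proof.* It suffices to consider $\binom N{3S}\binom{3Sd}{3s}\le e^{3K}$ sets of size $3s$. For each of them, the singular values of $A_\Gamma$ differ from $\sqrt m$ by at most $\sqrt{3s}+u$, except with probability $2e^{-u^2/2}$ [8, Theorem 9.26]. Take $u=\sqrt{8K}$. □

**Lemma 2.3.** *Let $\Lambda=\operatorname{diag}(\lambda_i)$ be deterministic and nonnegative, with $\operatorname{tr}\Lambda\le2$ and $m\|\Lambda\|_2\to0$. Let $\Omega$ be a fixed set of pairs $(i,j)$ with $i\ne j$, and put $X:=A\Lambda^{1/2}$. With probability $1-O(e^{-m})$, the following hold.*

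(i) $\|XX^\top-(\operatorname{tr}\Lambda)I\|_2=O(\sqrt{m\|\Lambda\|_2})$.

(ii) $\|XX^\top-(\operatorname{tr}\Lambda)I\|_F\le(m+1)\sqrt{\operatorname{tr}\Lambda^2}+1$.

(iii) $\big(\sum_{\Omega}(X^\top X)_{ij}^2\big)^{1/2}\le\big(m\sum_\Omega\lambda_i\lambda_j\big)^{1/2}+1$.

*Proof.* Write $\lambda:=\|\Lambda\|_2$. At a fixed unit vector, the quadratic form of the matrix in (i) has the law of $\sum_i\lambda_i(g_i^2-1)$, with $g$ standard Gaussian. By [11, Lemma 1], its modulus exceeds $2\sqrt{2\lambda u}+2\lambda u$ with probability at most $2e^{-u}$. A $1/4$-net of the sphere gives
$$\mathbb P\big(\|XX^\top-(\operatorname{tr}\Lambda)I\|_2>4\sqrt{2\lambda u}+4\lambda u\big)\le2\cdot9^me^{-u}.$$
Taking $u=4m$ proves (i). Integrating this tail also shows that the $L^{2m}$ norm of $\|X\|_2$ is $O(1)$.

Let $F(A)$ be the left side of (ii) or (iii). Its second moment is $m(m+1)\operatorname{tr}\Lambda^2$ or $m\sum_\Omega\lambda_i\lambda_j$, respectively. It is locally Lipschitz, with $\|\nabla F\|\le2\sqrt\lambda\|X\|_2$ almost everywhere. The Maurey–Pisier inequality [14] states that $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$ for $p\ge2$, with an absolute constant $C$. For $p=2m$, the right side is $O(\sqrt{m\lambda})=o(1)$. Markov's inequality then gives $\mathbb P(F>\mathbb EF+1)\le e^{-m}$ for large $N$. □

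### 2.3 Comparison of measures

**Lemma 2.4.** *Let $w\in\mathbb R^q$ be rotation invariant. Suppose that, for some $r>0$, the variable $\|w\|/r$ has a density bounded by $C_0$ and supported in $[1,1+q^{-1/2}]$. Then the law of $w$ is at most $16C_0$ times $\mathcal N(0,r^2I/q)$.*

*Proof.* By Stirling's formula, the $\chi_q$ density at $\sqrt q$ is at least $e^{-1/6}/\sqrt\pi$. Its logarithmic derivative is at least $-2$ on $[\sqrt q,\sqrt q+1]$. Thus the density of $\chi_q/\sqrt q$ is at least $1/16$ on $[1,1+q^{-1/2}]$. Both laws are rotation invariant, so it suffices to compare their radial densities. □

**Lemma 2.5.** *Fix $p>1$, and let $E$ be symmetric with $\|E\|_2=o(1)$. Uniformly in the dimension, the mean $\mu$ and the Borel set $\mathcal Z$,*
$$\mathcal N(\mu,I+E)(\mathcal Z)\le\big(e^{\Delta}\nu(\mathcal Z)\big)^{1-1/p},\qquad \Delta=(p+o(1))\Big(\frac{\|\mu\|^2}2+\frac{\|E\|_F^2}4\Big).$$

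*Proof.* Let $f$ be the density of $\mathcal N(\mu,I+E)$ with respect to $\nu$. Hölder's inequality gives the bound with $\Delta=(p-1)^{-1}\ln\int f^p\,d\nu$. In an eigenbasis of $E$, with eigenvalues $e_i$, integration gives
$$\Delta=\sum_i\Big[-\frac{\ln(1+e_i)}2-\frac{\ln(1-(p-1)e_i)}{2(p-1)}+\frac{p\mu_i^2}{2(1-(p-1)e_i)}\Big].$$
The first two terms in each summand add up to $pe_i^2/4+O(|e_i|^3)$. □

## 3 Decoupled Algorithms

We want to allow every operation that does not refer to the coordinate system, and to count the operations that do. Let $U=[u_1,\dots,u_n]$ be a Haar orthogonal matrix independent of $(A,\bar x)$, and put $\hat A:=AU^\top$. Then $\hat A$ is Gaussian and independent of $U$, and $A=\hat AU$. Let $\Pi_j:=U_{\mathcal G_j}U_{\mathcal G_j}^\top$ be the projector onto the subspace of group $j$.

**Definition 3.1.** A *decoupled algorithm of order $\ell$* receives $\hat A$, $b$ and all parameters. It may randomize and perform arbitrary measurable computations. All groups are initially *closed*. The algorithm makes adaptive queries of two types.

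(i) In an *entry query*, it submits a real-valued function $f$. The candidates are the $\ell$-element subsets $P$ of the closed groups, each contained in one group. Their scores are $f(P,U_P)$.

(ii) In a *group query*, it submits a real-valued function $F$. The candidates are the closed groups $j$. Their scores are $F(j,\Pi_j)$.

The highest score wins, and ties are broken lexicographically. The winner's group $j$ is *opened*, which means that $j$ and $U_{\mathcal G_j}$ are revealed. Finally, the algorithm outputs a vector $\hat v$, which represents the estimate $\hat x:=U^\top\hat v$.

The matrix $U$ is only a device for the analysis. The next proposition shows that the definition covers ordinary methods run on $(A,b)$.

**Proposition 3.1.** *Consider a method that starts from $\mathbf 0$ and $b$ and uses the following operations:*

- *scalar computations, inner products and linear combinations;*
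- *multiplication by $A$, $A^\top$ or matrix functions of $AA^\top$;*
- *calls to $\mathcal H(\cdot;s')$ and $\mathcal H_G(\cdot;S')$, with any levels $s'$ and $S'$;*
- *least squares, constrained or not, on coordinates kept by earlier calls.*

*Its output is that of a decoupled algorithm of order one whose number of queries is at most the sum of the levels of all calls.*

*Proof.* Store $v=Ux$ in place of each $x\in\mathbb R^n$. Inner products are preserved, and
$$Ax=\hat Av,\qquad UA^\top=\hat A^\top,\qquad AA^\top=\hat A\hat A^\top.$$
Moreover, $x_i=\langle u_i,v\rangle$ and $\|x_{\mathcal G_j}\|=\|\Pi_jv\|$. After $s'$ entry queries with score $|\langle u_i,v\rangle|$, the $s'$ largest entries of $x$ lie in open groups, so $U\mathcal H(x;s')$ can be computed. Likewise, $S'$ group queries determine $U\mathcal H_G(x;S')$. The columns $\hat Au_i$ of open groups are known, so least squares on them needs no query. □

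In MixHTP, the second thresholding acts on groups that are already open. Hence $k$ iterations from $\mathbf 0$, with constraint set $\mathbb R^n$ or $\mathbb R^n_+$, cost at most $ks$ queries. This holds for both orders of thresholding and for any stepsizes.

For the upper bound, we combine iterated screening, in the spirit of [5], with projected gradient descent [1, 2]. Ranking a group by its $\ell$ largest entries is borrowed from hierarchical thresholding [15]. Given $a\in(0,1)$, a rule $r\in\{0,1\}$ and a unit vector $\xi$, we say that group $j$ *passes at $\xi$* if
$$\begin{cases}\displaystyle\max_{P\subseteq\mathcal G_j,\ \sharp(P)=\ell}\|A_P^\top\xi\|^2\ge(1-a)\ell m/s,&r=0,\\[2mm] \|A_{\mathcal G_j}^\top\xi\|^2\ge d+(1-a)m/S,&r=1.\end{cases} \tag{3}$$

**Algorithm 1** (Screened projection). Choose $a$ and $r$. Set $x^0:=\mathbf 0$ and $W_0:=\emptyset$. For $k=1,2,\dots$:

1. Let $\xi^k$ be the normalization of $b-Ax^{k-1}$, or a fixed unit vector if this residual is zero.
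2. Let $W_k$ consist of $W_{k-1}$ and all groups that pass at $\xi^k$.
3. Let $y^k$ equal $x^{k-1}+A^\top(b-Ax^{k-1})/m$ on the groups in $W_k$, and zero elsewhere.
4. Let $x^k$ be a nearest point of $\mathcal M$ to $y^k$, with a fixed rule for ties.

To carry out step 2, test the open groups directly, and query with the score in (3) until a winner fails the test or no closed group remains. The other steps involve only open groups. Thus Algorithm 1 is decoupled of order $\ell$, and $k$ iterations use at most $\sharp(W_k)+k$ queries.

## 4 Complexity Analysis

### 4.1 Lower bound

In this subsection we assume (H1) and (H2), fix $\varepsilon>0$ with $\gamma+\varepsilon<1$, and take $N$ large. We consider a decoupled algorithm of order $\ell$ with a budget of $B\le2SR^{1-\gamma-\varepsilon}$ queries, and the following signal.

**(H3)** Put $s_0:=\lfloor s/S\rfloor$ and $c:=(s_0S)^{-1/2}$. Independently of $A$, choose $S$ *active* groups uniformly at random. The first $s_0$ entries of $\bar x$ in each active group are independent and uniform on $[c,(1+d^{-2})c]$. All other entries are zero.

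Then $\bar x\in\mathcal M\cap\mathbb R^n_+$ and $\|\bar x\|\to1$. By Lemma 2.1, $c^2=(1+o(1))/s$.

**Blocks and patterns.** We generate the active groups as follows. Take $S$ *blocks*, each with $d^2$ slots, and assign groups to the slots by a uniformly random injection $\pi$. The group in the first slot of each block is active. Entries of $\bar x$ are indexed by their slots, so their values are independent of $\pi$.

A block is *hit* when one of its groups is opened for the first time. The winning candidate of that query is called the *probe* of the block. Put
$$t:=\lceil S/d\rceil.$$
A *pattern* consists of a set $J$ of $t$ blocks and one candidate $P_\sigma$ in each block $\sigma\in J$. A candidate is specified by its query type, its slot and its positions within the slot. The pattern *occurs* if $J$ is the set of the first $t$ blocks hit and the $P_\sigma$ are their probes. By Lemma 2.1, the number of patterns is at most
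$$\Big(ed\cdot d^2\Big(1+\binom d\ell\Big)\Big)^t=R^{o(t)}. \tag{4}$$

We now fix a pattern. All estimates below are uniform over patterns and algorithms.

**Rotating the unobserved directions.** For $\sigma\in J$, define an index set $\Gamma_\sigma$ as follows.

- If $P_\sigma$ is the active group as a candidate in a group query, let $\Gamma_\sigma$ be that group. Let $t_1$ be the number of such blocks.
- Otherwise, let $\Gamma_\sigma$ consist of all coordinates of block $\sigma$ outside $P_\sigma$.

Let $\Gamma_0$ consist of all coordinates in blocks outside $J$, and put $J_0:=J\cup\{0\}$. If there are no such blocks, omit the index $0$. Let $\Phi$ be the union of the probes of entry type. The sets $\Phi$ and $\Gamma_\sigma$, $\sigma\in J_0$, are disjoint and cover $\operatorname{supp}(\bar x)$.

Let $O$ act by independent Haar orthogonal matrices $O_\sigma$ on the sets $\Gamma_\sigma$, and by the identity elsewhere. Given $(\hat A,\pi,\bar x)$, the matrix $UO$ is Haar. We may therefore run the experiment with hidden basis $UO$. Keeping the notation $A=\hat AU$, the observation becomes
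$$b=A_\Phi\bar x_\Phi+\sum_{\sigma\in J_0}A_{\Gamma_\sigma}w_\sigma,\qquad w_\sigma:=O_\sigma\bar x_{\Gamma_\sigma}. \tag{5}$$
The rotation changes neither the groups outside the blocks nor the data from which the scores of the $P_\sigma$ are computed.

**The censored run.** In this run all blocks start *unreleased*. A query is decided only among the following *admissible* candidates of its type:

- candidates in closed groups outside the blocks;
- candidates in closed groups of released blocks;
- the candidates $P_\sigma$ for unreleased blocks $\sigma\in J$.

When $P_\sigma$ wins, block $\sigma$ is *released*, and its rotated basis is used from then on, including in the answer to that query. The run *succeeds*, and stops, when all blocks in $J$ have been released.

If the pattern occurs, every true winner up to the $t$-th hit is admissible. The two runs then agree up to that time, so the censored run succeeds. Apart from its input $b$, the censored run never uses $O_0$, and it uses $O_\sigma$ only once block $\sigma$ is released.

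**Conditioning.** Freeze all entries of $\bar x$ except the first nonzero entry in each $\Gamma_\sigma$, in slot order. Let $r_\sigma$ be the least possible value of $\|\bar x_{\Gamma_\sigma}\|$ given the frozen entries. Define
$$\tau_\sigma^2:=\frac{r_\sigma^2}{\sharp(\Gamma_\sigma)},\qquad \kappa:=\sum_{\sigma\in J_0}r_\sigma^2,\qquad V_\sigma:=\frac{\tau_\sigma}{\sqrt\kappa}A_{\Gamma_\sigma}.$$
Since $\ell=o(s_0)$, we have $\kappa=1+o(1)$.

Given the frozen entries, we may first sample $w_\sigma$ and then sample $O_\sigma$ from its conditional law. Write this as $O_\sigma=\psi_\sigma(w_\sigma,\omega_\sigma)$, with independent auxiliary variables $\omega_\sigma$. The map $\psi_\sigma$ does not depend on $\pi$. We extend it measurably to all values of $w_\sigma$.

Let $\mathcal D$ consist of $\hat A,U,\pi$, the frozen entries, the $\omega_\sigma$ and the random seed of the algorithm. Given $\mathcal D$, the censored run is determined by $b$ and $(w_\sigma)_{\sigma\in J}$. We parametrize these by $z=(y,(g_\sigma)_{\sigma\in J})$ through
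$$b=\sqrt\kappa\,y,\qquad \frac{w_\sigma}{\tau_\sigma}=V_\sigma^\top y+(I-V_\sigma^\top V_\sigma)_+^{1/2}g_\sigma, \tag{6}$$
where $(\cdot)_+$ is the positive part. If $t=1$, success does not depend on $w_\sigma$ once $b$ is given, and we take $z=y$. Let $\mathcal Z=\mathcal Z(\mathcal D)$ be the set of $z$ for which the censored run succeeds.

The next three lemmas show that $\mathcal Z$ is small under $\nu$ and transfer this to the actual law.

**Lemma 4.1** (Blind search). $\ \mathbb E\,\nu(\mathcal Z)\le R^{-(\gamma+\varepsilon-o(1))t}$.

*Proof.* Draw $z\sim\nu$ independently of $\mathcal D$, and condition on everything except $\pi$. We carry out the censored run while exposing $\pi$ gradually.

To answer a query, scan the candidates in closed groups in decreasing order of score. Use the basis $U$ outside the released blocks. When the scan reaches a group of unknown status, *inspect* it by revealing whether it belongs to a block. If it does, reveal which block, together with the assignment of all slots of that block, and call the block *discovered*. Stop at the first admissible candidate.

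By (6), the rotation of a released block depends only on the conditioned variables and on the columns of that block. Hence each group to be inspected is determined by the part of $\pi$ already exposed.

Every inspection either ends a query or discovers a block, so there are at most $B+S$ inspections. The unexposed slots are always uniformly distributed among the groups of unknown status. There are at least $N-B-Sd^2\ge N/2$ such groups. Given the past, an inspection therefore discovers a specified block with probability at most $2d^2/N$.

Success requires the discovery of all blocks in $J$. Summing over their discovery times gives
$$\mathbb E\,\nu(\mathcal Z)\le\big(2d^2(B+S)/N\big)^t.$$
The claim follows from the bound on $B$ and $d=R^{o(1)}$. □

**Lemma 4.2** (Gaussian majorant). *Given $\mathcal D$, the law of $(w_\sigma)_{\sigma\in J_0}$ is at most $R^{o(t)}$ times $\bigotimes_{\sigma\in J_0}\mathcal N(0,\tau_\sigma^2I)$.*

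*Proof.* Given $\mathcal D$, the $w_\sigma$ are independent and rotation invariant. Let $n_\sigma\ge1$ be the number of nonzero entries of $\bar x_{\Gamma_\sigma}$, and let $c\zeta$ be its unfrozen entry. Then $\zeta$ is uniform on $[1,1+d^{-2}]$, and
$$\frac{\|w_\sigma\|}{r_\sigma}=\Big(1+\frac{c^2}{r_\sigma^2}(\zeta^2-1)\Big)^{1/2},\qquad n_\sigma\le\frac{r_\sigma^2}{c^2}\le2n_\sigma.$$
This ratio lies in $[1,1+2/(n_\sigma d^2)]$. Its derivative in $\zeta$ is at least $1/(4n_\sigma)$, so its density is at most $4n_\sigma d^2$.

We have $\sharp(\Gamma_\sigma)\le n_\sigma d^3$ for every $\sigma\in J_0$. Thus Lemma 2.4 applies when $d\ge4$, with factor $64n_\sigma d^2$. Finally, $n_\sigma\le d$ for $\sigma\in J$, and $n_0\le Sd\le td^2$. The product of the factors is at most $(64d^3)^t\cdot64td^4=R^{o(t)}$. □

**Lemma 4.3** (Change of measure). *Fix $p>1$. For all $\mathcal D$ outside an event of probability $O(R^{-S})$,*
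$$\mathbb P(\text{the censored run succeeds}\mid\mathcal D)\le R^{o(t)}\big(R^{p\gamma t}\nu(\mathcal Z)\big)^{1-1/p}.$$

*Proof.* By Lemma 4.2, we may replace the $w_\sigma$ by independent $\mathcal N(0,\tau_\sigma^2I)$ vectors, at the cost of a factor $R^{o(t)}$. Let $\Lambda$ be diagonal, equal to $\tau_\sigma^2$ on $\Gamma_\sigma$ and zero elsewhere. By (5), the vector $y=b/\sqrt\kappa$ is then Gaussian, with mean and covariance
$$\mu:=A_\Phi\bar x_\Phi/\sqrt\kappa,\qquad I+E:=A\Lambda A^\top/\kappa.$$

We first estimate $\mu$ and $E$. Note that $A$ is independent of $\pi$ and of the frozen entries. We have $\operatorname{tr}\Lambda=\kappa$ and $\|\Lambda\|_2\le2/(Sd)=o(1/m)$. The set $\Gamma_\sigma$ contributes $r_\sigma^4/\sharp(\Gamma_\sigma)$ to $\operatorname{tr}\Lambda^2$. For $\sigma\in J$ we have $r_\sigma^2\le(1+o(1))/S$. Of these sets, $t_1$ have size $d$ and the others have size at least $d^3-d$. The contribution of $\Gamma_0$ is at most $4/(Sd^3)\le4t/(S^2d^2)$. Therefore
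$$\operatorname{tr}\Lambda^2\le\frac{t_1+o(t)}{S^2d},\qquad \|\bar x_\Phi\|^2\le(1+o(1))\frac{(t-t_1)\ell}s.$$
Except with probability $R^{-S}$, Gaussian concentration gives
$$\|A_\Phi\bar x_\Phi\|\le(\sqrt m+\sqrt{2S\ln R})\|\bar x_\Phi\|.$$
Apply Lemma 2.3(i) and (ii), noting that $e^{-m}\le R^{-S}$. Except with probability $O(R^{-S})$, we obtain $\|E\|_2=o(1)$ and
$$\frac{\|\mu\|^2}2+\frac{\|E\|_F^2}4\le(t-t_1)\frac{\ell m}{2s}+t_1\frac{m^2}{4S^2d}+o(t\ln R)\le(\gamma+o(1))t\ln R. \tag{7}$$
If $t=1$, Lemma 2.5 completes the proof.

Suppose that $t\ge2$, so that $t\le2S/d$. Put $V:=[V_\sigma]_{\sigma\in J}$, and let $D$ be block diagonal with blocks $V_\sigma^\top V_\sigma$. Apply Lemma 2.3(i) and (iii) to the restriction of $\Lambda$ to $\bigcup_{\sigma\in J}\Gamma_\sigma$, taking for $\Omega$ the pairs of indices in different blocks. Except with probability $O(R^{-S})$,
$$\|V\|_2^2=O(t/S)+o(1)=o(1),\qquad \|V^\top V-D\|_F^2=O(mt^2/S^2+1)=O(t). \tag{8}$$
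In particular, $\|D\|_2=o(1)$. With $w':=(w_\sigma/\tau_\sigma)_{\sigma\in J}$, equation (6) is solved by
$$g=Q(w'-V^\top y),\qquad Q:=(I-D)^{-1/2}.$$
We have $\operatorname{Cov}(w')=I$ and $\operatorname{Cov}(w',y)=V^\top$. Hence $z=(y,g)$ is Gaussian with mean $\mu'=(\mu,-QV^\top\mu)$ and covariance $I+E'$, where
$$E'=\begin{bmatrix}E&-EVQ\\-QV^\top E&Q(D-V^\top V+V^\top EV)Q\end{bmatrix}.$$
By (8),
$$\|E'\|_2=o(1),\qquad \|\mu'\|\le(1+o(1))\|\mu\|,\qquad \|E'\|_F\le(1+o(1))\|E\|_F+O(\sqrt t).$$
Since $\ln R\to\infty$, the final bound in (7) also holds for $\mu'$ and $E'$. Lemma 2.5 now proves the claim. □

We can now prove the main result.

**Theorem 4.1** (Query lower bound). *Assume (H1) and (H2), and let $\bar x$ be as in (H3). Fix $\varepsilon>0$ with $\gamma+\varepsilon<1$. For every decoupled algorithm of order $\ell$ that makes at most $SR^{1-\gamma-\varepsilon}$ queries, the following hold with high probability: fewer than $S/d$ active groups are opened, and*
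$$|\langle\hat x,\bar x\rangle|\le o(1)\|\hat x\|\|\bar x\|,\qquad \|\hat x-\bar x\|\ge(1-o(1))\|\bar x\|.$$

*Proof.* Put $B_0:=\lfloor SR^{1-\gamma-\varepsilon}\rfloor$. After the algorithm has produced $\hat v$, append $B_0$ group queries with score $\|\Pi_j\hat v\|$. We apply the preceding lemmas to the extended algorithm, with $B=2B_0$ and $p=1+\varepsilon/2$. Note that $p\gamma\le\gamma+\varepsilon/2$.

By Lemmas 4.1 and 4.3 and Jensen's inequality, each pattern occurs with probability at most
$$O(R^{-S})+R^{-(\varepsilon/2)(1-1/p)t+o(t)}.$$
By (4) and $1\le t\le S$, the sum over all patterns tends to zero. Thus, with high probability, at most $t-1<S/d$ blocks are hit.

On this event, the part of $\bar x$ in open groups has norm at most $\sqrt{2/d}$. Every group that remains closed lost to $B_0$ distinct groups in the appended queries, so it satisfies $\|\hat x_{\mathcal G_j}\|^2\le\|\hat x\|^2/B_0$. Consequently,
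$$|\langle\hat x,\bar x\rangle|\le\|\hat x\|\big(\sqrt{2/d}+\sqrt{S/B_0}\,\|\bar x\|\big)=o(1)\|\hat x\|.$$
The error bound follows by considering the distance from $\bar x$ to the span of $\hat x$. □

**Remark 4.1.** Averaging over (H3) gives, for each algorithm, a deterministic nonnegative signal on which it fails with high probability. Thus knowing the constraint $\mathbb R^n_+$ does not help. The theorem also holds with independent additive noise, which the algorithm could have added itself.

**Remark 4.2.** The theorem bounds the number of groups selected, and is not a lower bound on running time. For example, the method of [19] thresholds entries and then groups at prescribed magnitudes, and works under a restricted isometry property for mix sparse vectors. Its first operation has no cardinality limit. Simulating that operation takes one query for each closed group containing a surviving entry, and this number can be large.

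### 4.2 Matching upper bound

In Algorithm 1, take $r=1$ if $\gamma>0$ and the second term in the maximum in (1) is the larger one. Otherwise take $r=0$.

**Theorem 4.2** (Linear convergence). *Assume (H1) and (H2). Fix $a\in(0,1)$ and positive integers $k_N=R^{o(1)}$. For every deterministic $\bar x\in\mathcal M$, with probability tending to one uniformly in $\bar x$, Algorithm 1 satisfies*
$$\|x^k-\bar x\|\le(1-a/5)\|x^{k-1}-\bar x\|,\qquad 1\le k\le k_N,$$
*and these iterations use at most $S+k_N+SR^{1-(1-a)^2\gamma+o(1)}$ queries.*

*Proof.* Let $T:=\operatorname{supp}(\bar x)$, and call a group active if it meets $T$. Let $\xi^{k,j}$ be the unit residual in the modified run in which group $j$ is never admitted to $W_k$. It is a function of $b$ and the columns outside $\mathcal G_j$, so it is independent of $A_{\mathcal G_j\setminus T}$. Moreover, $\xi^{k,j}=\xi^k$ whenever $j\notin W_{k-1}$. We use the Chernoff bounds
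$$\mathbb P\big(\chi_q^2\ge q(1+u)\big)\le e^{-q(u-\ln(1+u))/2},\qquad \mathbb P(\chi_q^2\le q-u)\le e^{-u^2/(4q)}\qquad(u>0). \tag{9}$$

*Number of queries.* By (9) and Lemma 2.1, an inactive group $j$ passes at $\xi^{k,j}$ with probability at most
$$\binom d\ell\exp\Big(-(1-a-o(1))\frac{\ell m}{2s}\Big)\quad\text{or}\quad\exp\Big(-((1-a)^2-o(1))\frac{m^2}{4S^2d}\Big),$$
for $r=0$ or $r=1$, respectively. For our choice of $r$, this is at most $R^{-(1-a)^2\gamma+o(1)}$. An inactive group enters $W_{k_N}$ only if it passes at some $\xi^{k,j}$ with $k\le k_N$. The expected number of such groups is therefore at most $SR^{1-(1-a)^2\gamma+o(1)}$. Markov's inequality, with a factor $\ln R$, gives the query bound.

*The part of the signal that is screened out.* Let $T_k$ be the part of $T$ outside the groups in $W_k$. We claim that, with high probability,
$$\|A_{T_k}^\top\xi^k\|^2\le(1-a/2+o(1))m\qquad\text{for all }k\le k_N. \tag{10}$$
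Write $s_j:=\sharp(T\cap\mathcal G_j)$. If $r=0$, cover $T\cap\mathcal G_j$ by $\lceil s_j/\ell\rceil$ subsets of $\mathcal G_j$ of size $\ell$. Every group outside $W_k$ fails (3), so the left side of (10) is at most $(1-a)m(1+\ell S/s)$. Lemma 2.1 proves the claim in this case.

If $r=1$, call a pair $(j,k)$ *deficient* when $j$ is active and
$$\|A_{\mathcal G_j\setminus T}^\top\xi^{k,j}\|^2<d-s_j-\frac{am}{2S}.$$
By (9), this has probability at most $R^{-a^2\gamma/4+o(1)}$. Since $\gamma>0$ and $dk_N=R^{o(1)}$, with high probability there are at most $S/d$ deficient pairs. For an active $j\notin W_k$, failure of (3) gives
$$\|A_{T\cap\mathcal G_j}^\top\xi^k\|^2\le(1-a/2)m/S+s_j,$$
with an additional term $d$ if $(j,k)$ is deficient. The sum over $j$ is at most $(1-a/2)m+s+S$, which proves (10).

*Contraction.* Assume (10) and the event in Lemma 2.2. Put $h:=\bar x-x^{k-1}$. Since $x^{k-1}$ is supported on the groups in $W_{k-1}$, we have $h_{T_k}=\bar x_{T_k}$. Also $Ah=\|Ah\|\xi^k$ and $\|Ah\|^2\le(1+\delta)m\|h\|^2$. Hence
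$$\|\bar x_{T_k}\|\le\|A_{T_k}^\top Ah\|/m+\delta\|h\|\le\big(\sqrt{1-a/2}+o(1)\big)\|h\|.$$
Let $x'\in\mathcal M$ be $\bar x$ with its entries in $T_k$ set to zero, and put $\Gamma:=\operatorname{supp}(x^k)\cup\operatorname{supp}(x')$. This set lies in the groups of $W_k$. The choice of $x^k$ gives $\|(y^k-x^k)_\Gamma\|\le\|(y^k-x')_\Gamma\|$, so
$$\|x^k-x'\|\le2\|(y^k-x')_\Gamma\|=2\|((A^\top A/m-I)h)_\Gamma\|\le2\delta\|h\|.$$
Adding the two estimates and using $\sqrt{1-a/2}\le1-a/4$ completes the proof. □

Since $a$ can be arbitrarily small, the exponent $1-\gamma$ in Theorem 4.1 is sharp. We record two consequences.

**Corollary 4.1** (Sample threshold). *Let $m_\ell$ be given by (2), suppose that $K=o(m_\ell)$, and fix $\varepsilon\in(0,1)$.*

(i) *If $m\le(1-\varepsilon)m_\ell$, then the conclusion of Theorem 4.1 holds for every decoupled algorithm of order $\ell$ with at most $SR^{\varepsilon/2}$ queries.*

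(ii) *If $m=o(m_\ell)$, then it holds for every such algorithm with at most $SR^{1-\varepsilon}$ queries.*

(iii) *If $m\ge(1+\varepsilon)m_\ell$, run Algorithm 1 on $\lceil(1+\varepsilon)m_\ell\rceil$ rows, with $a$ chosen so that $(1-a)^2(1+\varepsilon)>1$. For each fixed $\bar x\in\mathcal M$ and $k_N=R^{o(1)}$, with high probability it contracts as in Theorem 4.2 and uses at most $2S+k_N$ queries.*

*Proof.* An algorithm may ignore rows, so we may increase $m$ in (i) and (ii). In (i), take $m=\lfloor(1-\varepsilon)m_\ell\rfloor$, which gives $\gamma_N\le1-\varepsilon$. In (ii), arrange that $K=o(m)$ and $m=o(m_\ell)$, which gives $\gamma_N\to0$. In (iii), $\gamma_N$ is bounded and at least $1+\varepsilon$. Assumption (H1) holds in each case, and every subsequence has a further subsequence satisfying (H2). Apply Theorems 4.1 and 4.2 along these subsequences. □

It was observed in [10] that two successive thresholdings only approximate the projection onto $\mathcal M$. In fact, much longer combinations can fail to retain any fixed fraction of the norm of that projection.

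**Corollary 4.2** (Black-box projection). *In the setting of Theorem 4.1, put $y:=A^\top b/m$. Suppose that the output $\hat x$ belongs to $\mathcal M$ and is obtained from $y$ by setting entries to zero. With high probability, $\|\hat x\|=o(1)$, whereas the projection of $y$ onto $\mathcal M$ has norm at least $1-o(1)$.*

*Proof.* By Lemma 2.2, $\|(y-\bar x)_\Gamma\|\le\delta\|\bar x\|$ for every support $\Gamma$ of a vector in $\mathcal M$. Taking $\Gamma=\operatorname{supp}(\bar x)$ proves the second assertion. Taking $\Gamma=\operatorname{supp}(\hat x)$ and applying Theorem 4.1 gives
$$\|\hat x\|^2=\langle\hat x,y\rangle\le\langle\hat x,\bar x\rangle+\delta\|\hat x\|\|\bar x\|\le o(1)\|\hat x\|.\qquad\square$$

## 5 An Example

Choose any $1\le S\le\sqrt N$, and let
$$d=\lceil(\ln N)^3\rceil,\qquad s=S\Big\lceil\frac{\ln N}{\ln\ln N}\Big\rceil.$$
Then $\ln R=\Theta(\ln N)$ and $\ln(Sd/s)=\Theta(\ln\ln N)$. It follows that
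$$K=\Theta(S\ln N),\qquad m_1=\Theta\Big(\frac{S(\ln N)^2}{\ln\ln N}\Big).$$
For bounded $S$, this gives $m_1=\Theta(K^2/\ln K)$, so decoupling nearly squares the number of measurements.

Now take $m=\lceil K\ln\ln N\rceil$. With high probability, gradient descent with exact projection onto $\mathcal M$ converges linearly for every signal in $\mathcal M$ [1, 2]. By Corollary 4.1(ii), for every fixed $\varepsilon>0$, a decoupled algorithm of fixed order that opens at most $N^{1-\varepsilon}$ groups has vanishing correlation with the signal in (H3).

For bounded $S$, Proposition 3.1 makes this concrete. No method of the kind described there can recover that signal with $N^{0.99}$ calls to $\mathcal H(\cdot;s)$ and $\mathcal H_G(\cdot;S)$, except with vanishing probability.

## 6 Conclusions

For Gaussian measurements and equal group sizes, we determined the query exponent of decoupled mix sparse recovery under (H1) and (H2). Whenever $K=o(m_1)$, the requirement in [10, Corollary 4.3] can be lowered to
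$$\min\{2s\ln(N/S),\ 2S\sqrt{d\ln(N/S)}\}$$
up to an arbitrarily small relative margin, by a decoupled algorithm of order one with $S(N/S)^{o(1)}$ queries. No such algorithm can lower it further. To go below this threshold, a method must select polynomially more groups, in terms of $N/S$, or use a selection rule that couples the two structures.

The upper bound concerns each fixed signal. The lower bound also applies when one matrix must work for all signals at once, but we have not determined the sharp exponent for that stronger requirement.
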